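# A Short Proof of the Rate Optimality of a Test for Jumps in Diffusion Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee and Ploberger (2009) test a diffusion, observed at intervals $1/n$, for jumps by dividing each squared return by the average of the $l$ preceding ones and taking the maximum. We give a short proof that this test has the right asymptotic size and detects jumps of height $(\sqrt2+\varepsilon)\sigma_t\sqrt{\ln n/n}$. The key is a monotonicity argument which, for a Wiener process, gives the distribution of the statistic up to an explicit error for every $n$ and $l$. We assume bounded drift, positive Hölder continuous volatility, and $l\to\infty$ with $l\le n^{1-\delta}$. The power statement also needs $l/\ln n\to\infty$ and a condition on the first jump time, which holds if that time is independent of the Wiener process or has an intensity. Examples show that neither requirement can be dropped. For windows of order $\ln n$ the rate is unchanged, and we find the correct, larger constant.

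Keywords: High Frequency Data, Jump, Maximum Test, Negative Dependence.

## 1. INTRODUCTION

A price that is recorded at finitely many times may or may not have moved continuously in between. Barndorff-Nielsen and Shephard (2006) and Aït-Sahalia and Jacod (2009) decide the question with sums of powers of returns. Lee and Mykland (2008) use the largest return, measured against a local estimate of volatility. Lee and Ploberger (2009), henceforth LP, propose a test of the second kind with a very short estimation window. Their main result is that it detects jumps of the smallest possible order, $\sqrt{\ln n/n}$.

The difficulty lies in the null distribution. With a short window, the error in the volatility estimate is not negligible, and neighboring ratios are dependent. We show that this dependence has a sign. Scaling up the returns in one window lowers the current ratio and cannot lower any earlier one. This observation makes tail estimates unnecessary in the treatment of the dependence. What remains is one derivative of the $F$ density and one moment bound for stochastic integrals.

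We prove LP's results on size and power (their Lemma 3.1, their Theorem 3.2 and the consistency claim following it) for a wider class of processes and windows. Their consistency claim needs two corrections. The constant $\sqrt2$ requires $l/\ln n\to\infty$, whereas their Theorem 3.2 takes $l$ proportional to $\ln n$. Also, the jump time cannot be an arbitrary stopping time. All our comparisons are with the 2009 text; we have not been able to consult the later version, Lee, Loretan and Ploberger (2013).

## 2. A BOUND ON LOCAL POWER

Let $W$ be a Wiener process with respect to a filtration satisfying the usual conditions. Under the null we observe
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t$$
at the times $0,1/n,\dots,1$. Our assumption on the coefficients is the following.

**(A)** The process $\mu$ is progressively measurable with a.s. bounded paths. The process $\sigma$ is adapted, and its paths are a.s. strictly positive and Hölder continuous of some order $\gamma>0$.

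Any dependence between $\mu$, $\sigma$ and $W$ is allowed. LP take $\mu$ and $\ln\sigma$ to be Itô processes whose coefficients have bounded paths. Then (A) holds for every $\gamma<1/2$, because the martingale part of $\ln\sigma$ is a Wiener process run on a Lipschitz clock.

Under the alternative we observe
$$Y_t=X_t+\int_0^tJ^{(n)}_s\,d\kappa_s .$$
Here $\kappa$ is a counting process that does not depend on $n$ and has finitely many jumps in $(0,1]$. Let $\theta$ be its first jump time, and suppose $P(\theta\le1)>0$. For the power of the test we assume:

**(J)** Given $\theta\le1$, the law of $(\theta,W)$ is absolutely continuous with respect to the product of some probability measure on $(0,1]$ and Wiener measure.

This holds if $\theta$ is deterministic or independent of $W$, as in LP's Theorem 2.1. It also holds if $\kappa$ is adapted and has an intensity, which may depend on $W$.[^1]

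[^1]: Let $h$ be the intensity and $B$ a null set for the product of Lebesgue and Wiener measure. Continue the path of $W$ after time $t$ by an independent Wiener process, and let $\psi_t$ be the conditional probability that $t$ and the resulting path form a pair in $B$. Then $\psi$ is predictable and $E\int_0^1\psi_t\,dt=0$. By the strong Markov property, $P(\theta\le1,(\theta,W)\in B)\le E\int_0^1\psi_t\,d\kappa_t=E\int_0^1\psi_th_t\,dt=0$.

Rate optimality consists of two statements:

1. Even with known constant volatility, no test has nontrivial power against a jump of height $(\sqrt2-\varepsilon)\sigma\sqrt{\ln n/n}$ at a uniformly distributed time.
2. Under (A) and (J), there is a test of any prescribed asymptotic size whose power against jumps of height $(\sqrt2+\varepsilon)\sigma_\theta\sqrt{\ln n/n}$ tends to one.

The second is the main result. LP prove the first with $1$ in place of $\sqrt2$. The sharp constant is classical for a Gaussian vector with one shifted coordinate (see Ingster and Suslina (2003)), and we recall that the 2013 version of LP also states it. For completeness we give the usual truncation argument. Throughout, put
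$$z_i=\sqrt n\,(W_{i/n}-W_{(i-1)/n}).$$

**THEOREM 2.1.** *Let the null be $W_t$ and the alternative $W_t+c_nI(\theta\le t)$, with $\theta$ uniform on $(0,1]$ and independent of $W$. If $\sqrt{2\ln n}-\sqrt n\,|c_n|\to\infty$, then for every sequence of tests the difference between power and size tends to zero.*

*Proof.* By symmetry let $a=\sqrt n\,c_n\ge0$, and put $b=\sqrt{2\ln n}$. The likelihood ratio is $L=n^{-1}\sum_i\xi_i$ with $\xi_i=\exp(az_i-a^2/2)$, and power and size differ by at most $E|L-1|$. We have
$$E\,\xi_iI(z_i>b)=1-\Phi(b-a),\qquad E\,\xi_i^2I(z_i\le b)\le e^{ab-a^2/2}=ne^{-(b-a)^2/2}.$$
Bounding the truncated part of $L$ by its standard deviation and the rest by its mean gives
$$E|L-1|\le e^{-(b-a)^2/4}+2\big(1-\Phi(b-a)\big)\to0.\qquad\square$$

We now define LP's test. For a process with returns $r_i$ over the cells $((i-1)/n,\,i/n]$, and a window length $1\le l<n$, let
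$$T_i=\frac{r_i^2}{(r_{i-1}^2+\dots+r_{i-l}^2)/l},\qquad \tau_n=\max_{l<i\le n}T_i .$$
We write $\tau_n(W)$, $\tau_n(X)$ or $\tau_n(Y)$ according to the process used. The test rejects when $\tau_n$ exceeds a critical value $K_n$.

## 3. SIZE AND POWER OF THE TEST

For the Wiener process we may replace $r_i$ by $z_i$, so each $T_i$ has the $F(1,l)$ distribution. Let $p(K)$ be the probability that such a variable exceeds $K$. The next lemma says that the $T_i$ can be treated as independent.

**LEMMA 3.1.** *For all $1\le l<n$ and $K>0$, with $p=p(K)$,*
$$(1-p)^{n-l}-lp\ \le\ P\big(\tau_n(W)\le K\big)\ \le\ (1-p)^{n-l}.$$

*Proof.* Let $B_j$ be the event that $T_i\le K$ for all $l<i\le j$, and put $q_j=P(B_j)$. Thus $q_j=1$ for $j\le l$. Fix $j>l$.

Write the window of $T_j$ as $(z_{j-l},\dots,z_{j-1})=RU$, where $R$ is its length and $U$ is a unit vector. By rotation invariance, $R$ is independent of $U$ and of the $z_k$ outside the window. Hold everything but $R$ fixed.

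An earlier ratio $T_i$ does not involve $R$ if $i<j-l$. If $j-l\le i<j$, it has the form $aR^2/(b+b'R^2)$ with $a,b,b'\ge0$. In both cases it is nondecreasing in $R$. On the other hand, $T_j=lz_j^2/R^2$ is decreasing in $R$. Hence
$$f(R)=P(B_{j-1}\mid R)\ \text{ is nonincreasing},\qquad g(R)=P(T_j\le K\mid R)\ \text{ is nondecreasing}.$$
Given $R$, these two events are independent, since the second depends only on $z_j$ and the first does not involve $z_j$. For an independent copy $R'$ of $R$ we have $(f(R)-f(R'))(g(R)-g(R'))\le0$. Taking expectations yields
$$q_j=E\,f(R)g(R)\le Ef(R)\,Eg(R)=(1-p)\,q_{j-1}.\tag{1}$$

In the other direction, $T_j$ is independent of $B_{j-l-1}$, and $q_{j-l-1}\le q_{j-1}+lp$ by the union bound. Therefore
$$q_j\ \ge\ q_{j-1}-P(B_{j-l-1},\,T_j>K)\ =\ q_{j-1}-p\,q_{j-l-1}\ \ge\ (1-p)\,q_{j-1}-lp^2.\tag{2}$$
Now iterate (1) and (2), using $\sum_{k\ge0}(1-p)^k=1/p$. $\square$

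Accordingly, we fix $c\in(0,\infty)$ and choose any critical values such that
$$n\,p(K_n)\to c.\tag{3}$$
The choice $c=-\ln(1-\alpha)$ corresponds to size $\alpha$, and an ordinary $F$ quantile will do. Lemma 3.1 gives $P(\tau_n(W)>K_n)\to1-e^{-c}$ whenever $l=o(n)$. By Lemma A.1, LP's own critical values satisfy (3) when $l\to\infty$, so this contains their Lemma 3.1.

We turn to general diffusions.

**THEOREM 3.2.** *Assume (A) and (3). Let $l\to\infty$ with $l\le n^{1-\delta}$ for some $\delta>0$. Then:*

*(i) $\tau_n(X)-\tau_n(W)\to0$ in probability.*

*(ii) $P(\tau_n(X)>K_n)\to1-e^{-c}$.*

*(iii) If (J) holds and $|J^{(n)}_\theta|\ge(1+\varepsilon)\,\sigma_\theta\sqrt{K_n/n}$ for some $\varepsilon>0$ and all large $n$, then $P(\tau_n(Y)>K_n\mid\theta\le1)\to1$.*

*Proof.* See Appendix B. $\square$

Part (i) contains LP's Theorem 3.2. To read off the detectable height from (iii), define
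$$k(\lambda)=\lambda\,(e^{2/\lambda}-1)\quad(0<\lambda<\infty),\qquad k(\infty)=2 .$$
Lemma A.1 shows that $K_n/\ln n\to k(\lambda)$ if $l/\ln n\to\lambda$. This gives the main result.

**COROLLARY 3.3.** *Assume (A), (J) and (3). Let $l\le n^{1-\delta}$ for some $\delta>0$, and $l/\ln n\to\lambda\in(0,\infty]$. Then the test has asymptotic size $1-e^{-c}$. For each $\varepsilon>0$, its power given $\theta\le1$ tends to one if*
$$|J^{(n)}_\theta|\ \ge\ \big(\sqrt{k(\lambda)}+\varepsilon\big)\,\sigma_\theta\sqrt{\frac{\ln n}{n}} .$$
*In particular, for $l=\lceil(\ln n)^2\rceil$ it detects jumps of height $(\sqrt2+\varepsilon)\,\sigma_\theta\sqrt{\ln n/n}$.*

For finite $\lambda$ we have $k(\lambda)>2$, so LP's assertion that $K_n\sim2\ln n$ fails for their windows. With $l\sim2\ln n$ and $l\sim4\ln n$ the constants $\sqrt{k(\lambda)}$ are about $1.85$ and $1.61$. Appendix C shows that they cannot be improved for this test.

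## 4. THE COMPETING PROOFS

LP treat the Wiener case with a stopped product martingale. They combine it with a small-deviation bound for $\chi^2$ variables and a law of large numbers for conditional exceedance probabilities. Inequalities (1) and (2) replace all three and give a finite-sample bound. Appendix B follows the standard plan, also used by LP, of freezing the volatility. By freezing it once per window and clipping the integrand, we avoid their stopping times and their separate comparison of weighted and unweighted sums.

The usual approach to maximum tests is that of Lee and Mykland (2008), developed by Palmes and Woerner (2013) for Hölder continuous volatility. Bibinger (2024) surveys it, and Ma and Feng (2026) give a recent treatment. One replaces the estimated volatility by the true one and then uses the Gumbel limit for independent normal variables. The replacement calls for a uniform relative error of $o(1/\ln n)$, and hence for long windows: condition (7) of Ma and Feng includes $l/(\ln n)^3\to\infty$. It cannot work for $l\sim\lambda\ln n$, where even the leading term of $K_n$ differs from the Gumbel value. Our proof needs neither a rate for the volatility estimator nor an extreme value theorem. It does use the quadratic form of the estimator, and does not cover the bipower version.

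One could also apply the limit theorems for finitely dependent sequences of Watson (1954) or Arratia, Goldstein and Gordon (1989). These require a bound on joint exceedances of nearby ratios, which is the work that monotonicity saves.

The tools in Lemma 3.1 are old. Conditioning on a $\chi^2$ variable and applying Chebyshev's inequality for monotone functions is the method of Kimball (1951). His $F$ ratios share a denominator and are positively dependent, while for a trailing window the sign is reversed. Step (2) is a familiar device for locally dependent events, as in Boppana and Spencer (1989). We have not seen the lemma itself in the literature.

## APPENDIX A. THE $F$ DISTRIBUTION FOR LARGE VALUES

For $l\ge2$ define
$$m(x)=b_l\,x^{-1/2}\Big(1+\frac xl\Big)^{-(l-1)/2},\qquad b_l=\frac{\sqrt l\;\Gamma((l-1)/2)}{\sqrt\pi\;\Gamma(l/2)} .$$
Note that $b_l\to\sqrt{2/\pi}$. LP's critical value solves $m(K)=c/n$. This is their equation (12), or their equation (3) with the misprint $K_n^{*2}$ read as $K_n^*$.

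**LEMMA A.1.** *Let $l\to\infty$. Then (3) holds if and only if $n\,m(K_n)\to c$. In that case $K_n\to\infty$, and for every $\eta>0$*
$$\liminf n\,p(K_n+\eta)\ge ce^{-\eta},\qquad \limsup n\,p(K_n-\eta)\le ce^{\eta}.\tag{4}$$
*If moreover $l/\ln n\to\lambda\in(0,\infty]$, then $K_n/\ln n\to k(\lambda)$.*

*Proof.* The $F(1,l)$ density is $\varphi(x)=\frac{l-1}{2(l+x)}\,m(x)$. Since
$$-\frac{m'(x)}{m(x)}=\frac1{2x}+\frac{l-1}{2(l+x)},\tag{5}$$
we have $-m'(x)=\big(1+\frac{l}{(l-1)x}+\frac1{l-1}\big)\varphi(x)$. Integrating over $(K,\infty)$ gives
$$p(K)\le m(K)\le\Big(1+\frac2K+\frac1{l-1}\Big)p(K).$$
Either condition in the lemma thus implies $p(K_n)\to0$. This forces $K_n\to\infty$, because $F(1,l)$ converges in law to $\chi^2_1$. Hence $p\sim m$ at $K_n$ and at $K_n\pm\eta$. The equivalence follows. So does (4), since (5) is at most $1$ for $x\ge1$.

Taking logarithms in $n\,m(K_n)\to c$, we find
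$$(l-1)\ln(1+K_n/l)+\ln K_n=2\ln n+O(1).$$
Let $l/\ln n\to\lambda>0$. Dropping the positive term $\ln K_n$ shows that $K_n=O(\ln n)$, so that term is in fact $o(\ln n)$. Thus $K_n=l\,\big(e^{(2+o(1))\ln n/l}-1\big)$, and we divide by $\ln n$. $\square$

## APPENDIX B. PROOF OF THEOREM 3.2

We use two textbook facts about Itô integrals (Revuz and Yor (1999), Chapter IV). First, integrands that agree on an event have a.s. equal integrals on that event. Second, if $|h|\le H$ for a constant $H$, the Burkholder–Davis–Gundy inequality gives, for $q\ge2$,
$$E\Big|\int_s^th\,dW\Big|^q\le C_qH^q(t-s)^{q/2}.$$
We also use a standard consequence of Markov's inequality and the union bound (compare Jacod and Protter (2012)):

$(*)$ Suppose that for each $n$ we have at most $n^2$ random variables, and that for every $q$ their $q$-th absolute moments are uniformly bounded for large $n$. Then the largest of their absolute values is $o_P(n^\eta)$ for every $\eta>0$.

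**Freezing the volatility.** The window of $T_i$ starts at $t_i=(i-l-1)/n$. For $l<i\le n$ and $i-l\le j\le i$, the returns of $X$ satisfy $\sqrt n\,r_j/\sigma_{t_i}=z_j+d_{ij}$, where
$$d_{ij}=\frac{\sqrt n}{\sigma_{t_i}}\int_{(j-1)/n}^{j/n}\mu_s\,ds+\sqrt n\int_{(j-1)/n}^{j/n}\Big(\frac{\sigma_s}{\sigma_{t_i}}-1\Big)dW_s .$$
The first term is $O_P(n^{-1/2})$ uniformly in $i$ and $j$.

Fix $0<\beta<\min(\gamma\delta,1/2)$. In the second term $0\le s-t_i\le2n^{-\delta}$. By (A), with probability tending to one, all the integrands are therefore bounded by $n^{-\beta}$. On this event nothing changes if we clip them to $[-n^{-\beta},n^{-\beta}]$. After clipping, $n^\beta$ times the second term has $q$-th absolute moment at most $C_q$. By $(*)$,
$$D:=\max_{i,j}|d_{ij}|=o_P(n^{\eta-\beta})\quad\text{for every }\eta>0 .$$

Next let $s_i^2=(z_{i-1}^2+\dots+z_{i-l}^2)/l$. For integers $q\le l/4$ we have $E\,s_i^{-2q}=\prod_{j=1}^q l/(l-2j)\le2^q$. Since $l\to\infty$, $(*)$ gives
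$$Z:=\max_{l<i\le n}\max\big(1,\,|z_i|,\,1/s_i\big)=o_P(n^\eta).$$
Taking $\eta=\beta/6$, we obtain $DZ^5\to0$ in probability.

The factor $\sqrt n/\sigma_{t_i}$ cancels from $T_i$. By the triangle inequality in $\mathbb R^l$, the ratio for $X$ is therefore
$$T_i=u_i^2/v_i^2,\qquad\text{with}\quad|u_i-z_i|\le D,\quad|v_i-s_i|\le D.\tag{6}$$
Here $u_i=z_i+d_{ii}$, and $v_i$ is the root mean square of the $z_j+d_{ij}$ over $i-l\le j<i$.

**Proof of (i).** Suppose $DZ\le1/2$, which has probability tending to one. Then $(u_i,v_i)$ and $(z_i,s_i)$ both lie in the convex set $\{|u|\le2Z,\ v\ge1/(2Z)\}$. There the partial derivatives of $u^2/v^2$ are bounded in absolute value by $16Z^3$ and $64Z^5$. Hence
$$|\tau_n(X)-\tau_n(W)|\le80\,DZ^5\to0\quad\text{in probability.}$$

**Proof of (ii).** By (i), for every $\eta>0$,
$$P(\tau_n(W)\le K_n-\eta)-o(1)\le P(\tau_n(X)\le K_n)\le P(\tau_n(W)\le K_n+\eta)+o(1).$$
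By Lemma 3.1, (4) and $l=o(n)$, all limit points of the middle term lie between $\exp(-ce^{\eta})$ and $\exp(-ce^{-\eta})$. Let $\eta\to0$.

**Proof of (iii).** Condition on $\theta\le1$ and put $i=\lceil n\theta\rceil$. With probability tending to one, $i>l$ and the $i$-th cell contains no other jump. The window of $T_i$ precedes the first jump, so by (6)
$$\sqrt{\tau_n(Y)}\ \ge\ \frac{\sqrt n\,|J^{(n)}_\theta|/\sigma_{t_i}-|z_i|-D}{s_i+D}.\tag{7}$$
Under the product measure in (J), the index $i$ is independent of $W$. So $z_i/\sqrt{K_n}\to0$ and $s_i\to1$ in probability under that measure, and absolute continuity preserves both limits. Also $D\to0$ and $\sigma_{t_i}\to\sigma_\theta$ in probability. The right side of (7) is thus at least $(1+\varepsilon-o_P(1))\sqrt{K_n}$. $\square$

## APPENDIX C. TWO COUNTEREXAMPLES

These examples explain the two corrections and are not used above. In both, $X=W$, there is a single jump, $i=\lceil n\theta\rceil$, and $l$ and $K_n$ are as in Corollary 3.3. Suppose that, with probability tending to one, the jump increases $|r_i|$ but leaves $T_i\le K_n$. The other ratios contain $r_i$ only in their denominators, so
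$$P(\tau_n(Y)>K_n)\le P(\tau_n(W)>K_n)+o(1)=1-e^{-c}+o(1).\tag{8}$$

**The window.** Let $\theta$ be uniform and independent of $W$. Let the jump have height $b\sqrt{\ln n/n}$ with $0<b<\sqrt{k(\lambda)}$. Then $z_i=O_P(1)$ and $T_i/\ln n\to b^2<k(\lambda)$ in probability, so (8) applies. For finite $\lambda$ this includes $b=\sqrt2+\varepsilon$ with $\varepsilon$ small.

**The jump time.** Let $\lambda=\infty$. The bound $P(|s_j^2-1|>\eta)\le2e^{-l\eta^2/8}$, valid for $0<\eta<1$, gives $\max_j|s_j-1|\to0$ in probability. We build a stopping time in the manner of the fast points of Orey and Taylor (1974), with $W$ extended to $[0,\infty)$.

Put $n_k=2^{4^k}$ and $\theta_{k_0}=0$. For $k>k_0$, consider the cells of the grid $1/n_k$ that start after $\theta_{k-1}$. Call a cell good if, over its first half, $W$ falls by between $0.5$ and $0.6$ times $\sqrt{\ln n_k/n_k}$. Let $\theta_k$ be the midpoint of the first good cell.

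Cells are good independently, each with probability $n_k^{-1/4+o(1)}$. Hence the probabilities $P(\theta_k-\theta_{k-1}>n_k^{-1/2})$ are summable. Since $n_{k+1}^{-1/2}=n_k^{-2}$, the stopping time $\theta=\lim\theta_k$ lies a.s. in the same cell as $\theta_k$ for all large $k$. For large $k_0$, moreover, $P(\theta\le1)$ is as close to one as we please.

By the strong Markov property, the second half of the cell contributes $O_P(1)$ to $z_i$. Along $n=n_k$, therefore, $z_i/\sqrt{\ln n}$ lies within $o_P(1)$ of $[-0.6,-0.5]$. A jump of height $1.5\sqrt{\ln n/n}$ moves this quantity to within $o_P(1)$ of $[0.9,1]$. As $K_n\sim2\ln n$, (8) applies along $n_k$, although $1.5>\sqrt2$.

Dropping (J) costs at most a factor of two when $\lambda=\infty$. Indeed, $\max_j|z_j|\le(1+o_P(1))\sqrt{2\ln n}$ and $\max_j|s_j-1|\to0$. So (7) shows that, under (A), jumps of height $(2\sqrt2+\varepsilon)\sigma_\theta\sqrt{\ln n/n}$ are detected however $\theta$ depends on $W$.
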